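\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathscr B}
\newcommand{\D}{\mathbb D}

\title{A Short Proof of the Approximation Rates\\ for Metaplectic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdeljawad, Carioni and Cordero proved that real functions in the metaplectic Barron space of order $n+1$ can be approximated in $W^{n,r}$ by $N$ chirped ridge atoms at the rate $N^{-1/2}$. We give a short, self-contained proof. First, multiplication by a chirp reduces the problem to ordinary shallow networks with complex coefficients. Then we write down one random neuron, independent of the domain, whose mean is the target and whose derivatives are controlled pointwise by the triangle inequality. Averaging its copies proves the theorem on bounded and unbounded domains together, without variation spaces, vector-valued integration or Banach space type. Finally, a few more lines lower the required Barron order to $n+\frac12$, which is optimal in general.
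\end{abstract}

\noindent\textbf{Keywords:} Barron Space, Metaplectic Transform, Shallow Network, Monte-Carlo Rate

\noindent\textbf{2020 MSC:} 41A25, 41A30, 46E35, 68T07.

\section{Introduction}

Shallow neural networks approximate certain functions of many variables at a rate whose exponent does not deteriorate with the dimension. The basic result is due to Barron \cite{Barron}: if the Fourier transform of the target has a finite first moment, then $N$ sigmoidal neurons achieve an $L^2$ error of order $N^{-1/2}$. Behind it lies the principle of Maurey \cite{Pisier} and Jones \cite{Jones} that an average of bounded atoms is close to an average of a few of them.

Applications to differential equations call for control of derivatives as well. Hornik, Stinchcombe, White and Auer \cite{HSWA} obtained rates in Sobolev norms. Siegel and Xu \cite{SX} proved the rate $N^{-1/2}$ in $H^n(\Omega)$, with $\Omega$ bounded, for polynomially decaying activations and targets of Barron order $n+1$. Abdeljawad and Dittrich \cite{AD} treated weighted Sobolev norms with exponent $2\le r<\infty$, also on unbounded domains.

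Abdeljawad, Carioni and Cordero \cite{ACC} recently replaced the Fourier transform by the metaplectic operator $\widehat S$ of a free symplectic matrix $S$. This leads to Barron spaces $\B^S_\tau$ and to a dictionary $\D_S$ of ridge functions multiplied by chirps. Their main theorem states that, for bounded $\Omega$ and real $f$,
\begin{equation}\label{eq:main}
\inf_{f_N\in\Sigma_N(\D_S)}\|f-f_N\|_{W^{n,r}(\Omega)}
\le CN^{-1/2}\|f\|_{\B^S_{n+1}} .
\end{equation}
A second theorem covers weighted norms on $\rd$, for Barron orders greater than $n+1$.

The shortest earlier argument of this kind that we know is the one for $r=2$ and the Fourier transform in \cite[Theorem 2]{SX}. Like the proof of \eqref{eq:main} in \cite{ACC}, it dominates the neuron $\sigma(\xi\cdot x+b)$, uniformly for $|x|\le R$, by a multiple of the envelope
\begin{equation}\label{eq:envelope}
\bigl(1+(|b|-R|\xi|)_+\bigr)^{-s}.
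\end{equation}
It then integrates the envelope, normalizes a joint measure in $(\xi,b)$, bounds the norms of the reweighted atoms, and applies Maurey's theorem. No such uniform envelope is integrable on an unbounded domain. For that case \cite{ACC} gives a second proof, with another weight and an estimate for weighted integrals of ridge functions.

\subsection{Main contributions}

We prove both approximation theorems of \cite[Section 4]{ACC}, at full strength, by one argument. It differs from the earlier ones in three ways.

\begin{enumerate}
\item \emph{The chirp is removed first.} The networks in $\Sigma_N(\D_S)$ are the real parts of a fixed chirp times ordinary networks with $N$ complex coefficients. The phases of the atoms are the arguments of these coefficients. We therefore need no estimates for chirped atoms and no measure on the phase parameter.

\item \emph{The triangle inequality replaces the envelope.} We take the bias to be $(1+|\xi|)t$, where $t$ is independent of $\xi$ and has density $p(t)=\frac{s-1}{2}(1+|t|)^{-s}$. The key estimate is
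\[
p\bigl(\xi\cdot x+(1+|\xi|)t\bigr)\le(1+|x|)^s\,p(t),\qquad x\in\rd .
\]
The law of $(\xi,t)$ is a product of two probability measures and does not involve the domain. The envelope \eqref{eq:envelope}, its integration, and the whole second proof become unnecessary.

\item \emph{Only scalars are sampled.} Our bound on the neuron is pointwise, so we estimate the error at each $x$ and integrate. This dispenses with Bochner integrals and with three results quoted in \cite{ACC}: the description of variation spaces by measures, the type $2$ property of Sobolev spaces, and Maurey's theorem.
\end{enumerate}

Representing the target as a mean and then sampling is the strategy of \cite{Barron,SX,ACC}, and several other ingredients are borrowed. The expansion of a plane wave in translates of the activation goes back to Irie and Miyake \cite{IM}. The factorization of $\widehat S$ is classical \cite{deGosson}; it is recalled in \cite{ACC} and is used in \cite{AR} to turn metaplectic multipliers into Fourier multipliers. Biases proportional to the size of the frequency, with $t$ in a bounded interval, are used for step and ReLU activations in \cite{Barron,KB}. Heavy-tailed biases without this scaling occur in \cite{NS} and in the unbounded case of \cite{ACC}. Integrating a scalar moment bound is the usual proof that $L^r$ has type $2$, and is applied to networks in \cite{LMY}. The main saving here comes from combining the scaling with a tail that matches the decay of the activation.

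\subsection{Outline of the paper}

Section \ref{sec:prelim} recalls the metaplectic transform and proves a scalar moment bound. Section \ref{sec:spaces} defines the function spaces and removes the chirp. Section \ref{sec:rates} proves the two approximation theorems. Appendix \ref{sec:extra}, which is not needed for them, lowers the Barron order to $n+\frac12$.

\section{Preliminaries}\label{sec:prelim}

We write $v_\tau(x)=(1+|x|)^\tau$ and $\widehat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}\,dx$. Derivatives are taken in the weak sense.

\subsection{Free symplectic matrices and metaplectic operators}

A matrix $S=\left(\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right)\in\mathrm{Sp}(d,\R)$ is \emph{free} if $B$ is invertible. Its lower left block plays no role below, and the letter $C$ will denote constants. Put
\[
q(x)=\pi\,x\cdot B^{-1}Ax .
\]
The metaplectic operator of $S$, normalized as in \cite{ACC}, is
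\begin{equation}\label{eq:S}
\widehat Sf(\eta)=|\det B|^{-1/2}\,e^{\pi i\eta\cdot DB^{-1}\eta}\;\widehat{e^{iq}f}\,(B^{-1}\eta),
\qquad f\in\mathscr S'(\rd).
\end{equation}
Writing out the Fourier transform gives the oscillatory integral by which $\widehat S$ is defined there.

\subsection{Empirical means of scalar random variables}

We need one fact from probability. Its proof is the standard exponential moment argument of Bernstein; see \cite[Chapter 2]{BLM}.

\begin{lemma}[Scalar sampling]\label{lem:scalar}
Let $Y_1,\dots,Y_N$ be independent copies of a complex random variable $Y$, and let $M>0$. Suppose that $|Y|\le M$ or, more generally, that $|Y|\le M\sqrt N$ and $\E|Y|^2\le M^2$. Then, for $2\le r<\infty$,
\[
\E\Bigl|\frac1N\sum_{j=1}^NY_j-\E Y\Bigr|^r\le\bigl(4rMN^{-1/2}\bigr)^r .
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat real $Y$, with $2r$ in place of $4r$. The variables $U_j=(Y_j-\E Y)/(2M\sqrt N)$ are centered, with $|U_j|\le1$ and $\E U_j^2\le1/N$. Since $e^u\le1+u+u^2$ on $[-1,1]$, their sum $T$ satisfies $\E e^{\pm T}\le(1+1/N)^N\le e$. From $|T|^r\le(r/e)^r(e^T+e^{-T})$ we get $\E|T|^r\le r^r$, which is the claim.
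\end{proof}

\section{Function Spaces and Removal of the Chirp}\label{sec:spaces}

For $n\in\mathbb Z_+=\{0,1,\dots\}$, $1\le r\le\infty$ and a measurable $w\ge0$, set
\[
\|h\|_{W^{n,r}(w)}=\sum_{|\alpha|\le n}\|w\,\partial^\alpha h\|_{L^r}.
\]
The choice $w=\chi_\Omega$ gives the norm of $W^{n,r}(\Omega)$. For $\tau\ge0$, the Barron space $\B_\tau$ and the metaplectic Barron space $\B^S_\tau$ consist of the tempered distributions with finite norm
\[
\|g\|_{\B_\tau}=\|v_\tau\,\widehat g\|_{L^1(\rd)},
\qquad
\|f\|_{\B^S_\tau}=\|v_\tau\,\widehat Sf\|_{L^1(\rd)},
\]
respectively. By Fourier inversion, every $g\in\B_n$ is of class $C^n$, and
\begin{equation}\label{eq:inversion}
\partial^\alpha g(x)=\int_{\rd}(2\pi i\xi)^\alpha e^{2\pi i\xi\cdot x}\,\widehat g(\xi)\,d\xi,
\qquad|\alpha|\le n .
\end{equation}
Given a real activation $\sigma\in W^{n,\infty}(\R)$, the dictionary of \cite{ACC} is
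\[
\D_S=\bigl\{x\mapsto\sigma(\omega\cdot B^{-1}x+b)\cos(q(x)-\theta):\ \omega\in\rd,\ b\in\R,\ \theta\in[0,2\pi)\bigr\},
\]
and $\Sigma_N(\D_S)$ is the set of real linear combinations of $N$ of its elements.

\begin{lemma}[Reduction to ordinary networks]\label{lem:chirp}
Let $\tau\ge n$, let $f\in\B^S_\tau$ be real-valued, and put $g=e^{iq}f$. Then $\|g\|_{\B_\tau}\le C\|f\|_{\B^S_\tau}$. Moreover, for every network $g_N(x)=\sum_{j=1}^Nc_j\,\sigma(\xi_j\cdot x+b_j)$ with $c_j\in\mathbb C$ there is $f_N\in\Sigma_N(\D_S)$ such that
\[
\|f-f_N\|_{W^{n,r}(w)}\le C\,\|g-g_N\|_{W^{n,r}(wv_n)} .
\]
The constant depends only on $d,n,\tau$ and $S$.
\end{lemma}

\begin{proof}
By \eqref{eq:S} we have $|\widehat g(\xi)|=|\det B|^{1/2}|\widehat Sf(B\xi)|$, so the substitution $\eta=B\xi$ gives the first claim. For the second, write $c_j=|c_j|e^{i\theta_j}$ and define
\[
f_N(x)=\operatorname{Re}\bigl(e^{-iq(x)}g_N(x)\bigr)=\sum_{j=1}^N|c_j|\,\sigma(\xi_j\cdot x+b_j)\cos(q(x)-\theta_j).
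\]
This function lies in $\Sigma_N(\D_S)$, with $\omega_j=B^T\xi_j$. Since $f$ is real, $f-f_N=\operatorname{Re}(e^{-iq}(g-g_N))$. Since $q$ is a real quadratic form, $|\partial^\beta e^{-iq}|\le Cv_n$ for $|\beta|\le n$. Leibniz's rule finishes the proof.
\end{proof}

\section{Convergence Rates for Metaplectic Barron Functions}\label{sec:rates}

We begin with the main theorem of \cite{ACC}. The result on unbounded domains will be read off from the same proof.

\begin{theorem}[Approximation on bounded domains]\label{thm:bounded}
Let $n\in\mathbb Z_+$, $2\le r<\infty$ and $s>1$. Suppose that $S\in\mathrm{Sp}(d,\R)$ is free and that $\sigma\in W^{k,\infty}(v_s)$, with $k\ge n$, is real-valued and nonzero. For each bounded open set $\Omega\subset\rd$ there is $C>0$ such that
\[
\inf_{f_N\in\Sigma_N(\D_S)}\|f-f_N\|_{W^{n,r}(\Omega)}\le CN^{-1/2}\|f\|_{\B^S_{n+1}}
\]
for all real-valued $f\in\B^S_{n+1}$ and all $N\ge1$.
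\end{theorem}

\begin{proof}
We show in three steps that, for every $w\ge0$ with $wv_{n+s}\in L^r(\rd)$,
\begin{equation}\label{eq:general}
\inf_{f_N\in\Sigma_N(\D_S)}\|f-f_N\|_{W^{n,r}(w)}\le C\,\|wv_{n+s}\|_{L^r}\,N^{-1/2}\|f\|_{\B^S_{n+1}},
\end{equation}
where $C=C(d,n,r,s,S,\sigma)$. The theorem is the case $w=\chi_\Omega$. Let $g=e^{iq}f$, which belongs to $\B_{n+1}$ by Lemma \ref{lem:chirp}. We may assume that $f\ne0$ and, by homogeneity, that $\|g\|_{\B_{n+1}}=1$.

\medskip
\emph{Step 1: A bounded random neuron.}
Since $\sigma$ is integrable and nonzero, the continuous function $\widehat\sigma$ is nonzero at some $z\ne0$. Replacing $\sigma$ by $\sigma(\cdot/z)$ changes neither the hypotheses nor $\D_S$, so we assume that $\kappa:=\widehat\sigma(1)\ne0$. In terms of the probability density $p=\frac{s-1}2v_{-s}$ on $\R$, the decay hypothesis provides $K>0$ with
\[
|\sigma^{(j)}|\le K|\kappa|\,p,\qquad0\le j\le n .
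\]
We fix Borel representatives for which this holds everywhere. This affects a neuron with nonzero weight vector only on a null set.

Draw $\xi\in\rd$ with density $v_{n+1}|\widehat g|$ and, independently, $t\in\R$ with density $p$. Almost surely $\xi\ne0$ and $\widehat g(\xi)\ne0$. Put $\lambda=1+|\xi|$ and
\begin{equation}\label{eq:X}
X(x)=c\,\sigma(\xi\cdot x+\lambda t),
\qquad
c=\frac{\widehat g(\xi)}{|\widehat g(\xi)|}\,\frac{e^{-2\pi i\lambda t}}{\kappa\,\lambda^n\,p(t)} .
\end{equation}
For $|\alpha|\le n$ we have $\partial^\alpha X(x)=c\,\xi^\alpha\sigma^{(|\alpha|)}(\xi\cdot x+\lambda t)$, a measurable function of $(x,\xi,t)$.

Let $y=\xi\cdot x+\lambda t$. Then $|t|=|y-\xi\cdot x|/\lambda\le|y|+|x|$, and so $1+|t|\le(1+|y|)(1+|x|)$. Together with $|\xi^\alpha|\le\lambda^n$, this gives
\begin{equation}\label{eq:bound}
|\partial^\alpha X(x)|\le K\,\frac{p(\xi\cdot x+\lambda t)}{p(t)}\le K\,v_s(x),\qquad x\in\rd .
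\end{equation}

\emph{Step 2: The mean of the neuron.}
For $j\le n$ and $a\in\R$, the translation and differentiation rules for the Fourier transform give
\[
\int_\R\sigma^{(j)}(a+b)\,e^{-2\pi ib}\,db=\kappa\,(2\pi i)^je^{2\pi ia}.
\]
When we average $\partial^\alpha X(x)$ over $t$, the density $p(t)$ cancels, and the substitution $b=\lambda t$ yields
\begin{equation}\label{eq:mean}
\E_t\,\partial^\alpha X(x)=\frac{(2\pi i\xi)^\alpha e^{2\pi i\xi\cdot x}\,\widehat g(\xi)}{\lambda^{n+1}|\widehat g(\xi)|}.
\end{equation}
The denominator is the density of $\xi$. Hence $\E\,\partial^\alpha X(x)=\partial^\alpha g(x)$ by \eqref{eq:inversion} and Fubini's theorem, which applies because of \eqref{eq:bound}.

\medskip
\emph{Step 3: Averaging.}
Let $g_N$ be the average of $N$ independent copies of $X$. At each $x$, apply Lemma \ref{lem:scalar} to $Y=\partial^\alpha X(x)$ with $M=Kv_s(x)$. By Tonelli's theorem,
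\[
\E\,\|wv_n\,\partial^\alpha(g-g_N)\|_{L^r}^r
=\int_{\rd}(wv_n)^r\,\E|\partial^\alpha(g-g_N)|^r\,dx
\le\bigl(4rKN^{-1/2}\|wv_{n+s}\|_{L^r}\bigr)^r .
\]
Jensen's inequality and summation over $|\alpha|\le n$ give
\[
\E\,\|g-g_N\|_{W^{n,r}(wv_n)}\le4rK\binom{n+d}{d}\|wv_{n+s}\|_{L^r}\,N^{-1/2}.
\]
Some realization of $g_N$ satisfies the same bound. Lemma \ref{lem:chirp}, applied to this realization, proves \eqref{eq:general}.
\end{proof}

\begin{theorem}[Approximation on unbounded domains]\label{thm:unbounded}
Let $n,r,s,S,\sigma$ be as in Theorem \ref{thm:bounded}, and let $u>n+s+d/r$. There is $C>0$ such that
\[
\inf_{f_N\in\Sigma_N(\D_S)}\|f-f_N\|_{W^{n,r}(v_{-u})}\le CN^{-1/2}\|f\|_{\B^S_{n+1}}
\]
for all real-valued $f\in\B^S_{n+1}$ and all $N\ge1$.
\end{theorem}

\begin{proof}
Take $w=v_{-u}$ in \eqref{eq:general}. The condition on $u$ says that $v_{n+s-u}\in L^r(\rd)$.
\end{proof}

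The corresponding theorem of \cite{ACC} assumes that $\sigma\in W^{k,\infty}(v_\nu)$ with $\nu\ge s$, and it has the larger norm $\|f\|_{\B^S_{n+s}}$ on the right. It is therefore contained in Theorem \ref{thm:unbounded}.

\appendix
\section{Additional Results}\label{sec:extra}

For sigmoidal activations and $n=0$, Barron order $\frac12$ is known to suffice on the cube, both in $L^2$ \cite{SX2,LM} and in $L^r$ \cite{LMY}. The neuron \eqref{eq:X} gives the same gain in the present setting.

\begin{proposition}[Barron order $n+\frac12$]
Estimate \eqref{eq:general}, and hence Theorems \ref{thm:bounded} and \ref{thm:unbounded}, hold with $\B^S_{n+1/2}$ in place of $\B^S_{n+1}$.
\end{proposition}

\begin{proof}
Normalize $\|g\|_{\B_{n+1/2}}=1$ and draw $\xi$ with density $v_{n+1/2}|\widehat g|$. Define $t$, $\lambda$ and $X$ as before, so that \eqref{eq:bound} and \eqref{eq:mean} still hold. Put $Z=\lambda^{1/2}\chi_{\{\lambda\le N\}}X$. By \eqref{eq:mean}, $\E\,\partial^\alpha Z(x)$ is the integral \eqref{eq:inversion} restricted to $1+|\xi|\le N$. Therefore
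\[
|\partial^\alpha g(x)-\E\,\partial^\alpha Z(x)|\le(2\pi)^n\int_{1+|\xi|>N}v_n|\widehat g|\,d\xi\le(2\pi)^nN^{-1/2}.
\]
By \eqref{eq:bound} we have $|\partial^\alpha Z(x)|\le Kv_s(x)\sqrt N$. Multiplying the two bounds in \eqref{eq:bound}, we also get
\[
\E_t|\partial^\alpha Z(x)|^2\le K^2v_s(x)\int_\R\lambda\,p(\xi\cdot x+\lambda t)\,dt=K^2v_s(x)\le\bigl(Kv_s(x)\bigr)^2 .
\]
Thus Lemma \ref{lem:scalar} applies to $\partial^\alpha Z(x)$ with $M=Kv_s(x)$. By Minkowski's inequality, Step 3 holds for averages of copies of $Z$, with $4rK+(2\pi)^n$ in place of $4rK$.
\end{proof}

\begin{remark}
No smaller order works for all admissible activations. We count oscillations, as in the lower bounds for ReLU networks in \cite{LM}. Let $d=1$ and $\Omega=(0,1)$, let $\widehat S$ be the Fourier transform, and let $\sigma$ be the cardinal B-spline of degree $n$. For every $f_N\in\Sigma_N(\D_S)$, the derivative $f_N^{(n)}$ is a step function with at most $(n+2)N$ jumps.

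Fix a real $\phi\in C_c^\infty(\R)$ equal to $1$ on $\Omega$, and take $f(x)=\phi(x)\cos(2\pi Lx)$ with $L=2(n+2)N$. Then $\|f\|_{\B_\tau}\le CL^\tau$ for $\tau\ge0$. On at least half of the $L$ periods of $f$ in $\Omega$, the function $f_N^{(n)}$ is constant, while $f^{(n)}$ has mean zero and mean square $\frac12(2\pi L)^{2n}$. Hence
\[
\|f-f_N\|_{W^{n,r}(\Omega)}\ge\|f^{(n)}-f_N^{(n)}\|_{L^2(\Omega)}\ge\tfrac12(2\pi L)^n .
\]
Letting $N\to\infty$, we see that an error bound $CN^{-1/2}\|f\|_{\B_\tau}$ forces $\tau\ge n+\frac12$.
\end{remark}

\end{document}
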